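# WHAT DOES IT COST TO KEEP CONFIDENCE CALIBRATED UNDER OPTIONAL STOPPING?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A confidence score that is calibrated at every step can be miscalibrated at the step where its user stops. We ask what calibration at all stopping times requires, and how much data it takes to obtain. Structurally, it almost forces an ideal forecast: the score can differ from the history-conditional probability of correctness by at most the conditional probability that it never changes again. This statement is stable, with sharp constant 2 and no dependence on the horizon. Statistically, we determine the exact exponential cost. Suppose a $T$-step score is post-processed online so that it keeps a fraction $\rho$ of its Brier skill at each step and has calibration error at most $\varepsilon<\rho$ at every stopping time of the published scores. The minimax number of labeled trajectories is
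$$\Big(\frac{1-\varepsilon}{1-\rho}\Big)^{T/2+o(T)}.$$
The upper bound passes the scores through a Gaussian channel before recalibrating them. The lower bound holds for mean overconfidence alone, even for predictors that are almost always correct at each fixed step.

## 1 INTRODUCTION

A sequential predictor publishes a confidence after each step of computation, and someone else decides when to stop. That user acts on the score at the stopping time, so the stopped score is the one that should be calibrated.

Anonymous (2027) distinguishes three properties: calibration at each fixed time, calibration at a stopping time, and *ideal confidence*, meaning that the score equals the probability of correctness given the whole history. That paper proves that ideal confidence implies calibration at every bounded stopping time. It does not consider the converse, and it leaves estimation open. Calibration at every stopping time looks like an attractive intermediate target, since it conditions on only one number. We ask whether it is really weaker than ideal confidence, and whether it is cheaper to learn.

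A three-step example shows what is involved. The first score is $0.6$ or $0.9$ with equal probability, and is accurate in both cases. The second step keeps the answer and reports $0.75$. The third reveals the label. Every step is calibrated. Now let the user stop at step two after a low first score, and at step three otherwise. Answers delivered with confidence $0.75$ are then right only $60\%$ of the time.

There are two repairs. The publisher can learn the accuracy separately for each score path, which costs data because paths multiply with the horizon. Or it can blur the early scores so that the user cannot tell the paths apart, which makes those scores less useful. We find the optimal exchange rate between the two. For instance, keeping three quarters of the Brier skill with vanishing calibration error requires, asymptotically, doubling the calibration set for each additional step.

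**Contributions.**

- **Structure.** We characterize the scores that are calibrated at every bounded stopping time. If such a score almost surely moves again, it is ideal. A robust version holds with the best possible constant (Theorems 1 and 2).
- **Exact cost.** With $e^{RT}$ labeled trajectories and retained skill fraction $\rho$, the minimax stopped calibration error converges to $(1-(1-\rho)e^{2R})_+$ (Theorem 3).
- **One threshold for both targets.** Above $R=\frac12\log\frac1{1-\rho}$, an explicit distribution-free procedure learns confidence that is ideal relative to its own history, up to exponentially small error. Below it, no procedure can remove even the mean overconfidence at stopping times (Theorems 4 and 5).

The tools are classical: the stopping-time test for martingales (Revuz & Yor, 1999), random coding and Gaussian rate–distortion geometry (Shannon, 1959), and soft covering (Wyner, 1975; Han & Verdú, 1993). To our knowledge, the five theorems and the link between stopped calibration and coding are new. Section 4 compares them with earlier work.

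## 2 Setup: Stopped Calibration and Recalibrators

We use the model of Anonymous (2027). At time $t$ a predictor outputs an answer $\hat Y_t$ for a label $Y$ and a score $p_t\in[0,1]$, both adapted to a filtration $\mathbb F=(\mathcal F_t)$. Write $C_t:=\mathbf 1_{\{Y=\hat Y_t\}}$. Time runs over $\{1,\dots,T\}$, and Section 3.1 also allows $T=\infty$. All stopping times are bounded and take values in the time set. Logarithms are natural.

**Definition 1** (Stopped calibration error)**.** *For a score $q$ adapted to a filtration $\mathbb H=(\mathcal H_t)$, let*
$$\mathrm{SCE}(q;\mathbb H):=\sup_\tau\ \mathbb E\,\big|\mathbb P(Y=\hat Y_\tau\mid q_\tau)-q_\tau\big|,$$
*where $\tau$ ranges over $\mathbb H$-stopping times. We write $\mathrm{SCE}(q)$ when $\mathcal H_t=\sigma(q_1,\dots,q_t)$.*

The last case corresponds to the confidence-only policies of Anonymous (2027, Proposition 2). Put $r_t:=\mathbb E[C_t\mid\mathcal H_t]$. Splitting over $\{\tau=t\}$ gives $r_\tau=\mathbb E[C_\tau\mid\mathcal H_\tau]$. Hence, with $f$ ranging over Borel functions,
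$$\mathrm{SCE}(q;\mathbb H)=\sup_\tau\sup_{|f|\le1}\mathbb E[(r_\tau-q_\tau)f(q_\tau)]\ \le\ \mathbb E\sup_t|r_t-q_t|.\tag{1}$$
Enlarging the filtration can only increase the error.

For the learning problem, let $\mathcal P_T$ be the set of laws of $(p_t,C_t)_{t\le T}$ that are calibrated at each fixed time, so that $\mathbb E[C_t\mid p_t]=p_t$. Every such law arises from a predictor. To see this, take an independent fair bit $Y$, and announce $Y$ when $C_t=1$ and $1-Y$ otherwise.

**Definition 2** (Recalibrator and retained skill)**.** *A recalibrator receives a sample $D$ of $n$ independent trajectories $(p_t,C_t)_{t\le T}$. On a fresh trajectory it publishes*
$$q_t=\Psi_t(D,U,p_1,\dots,p_t)\in[0,1],$$
*where the maps $\Psi_t$ are Borel and $U$ is an independent private seed. The Brier skill of $q$ at time $t$ is*
$$\mathrm{Sk}_t(q):=\operatorname{Var}(C_t)-\mathbb E(q_t-C_t)^2,$$
*where the expectation includes $D$ and $U$. The recalibrator is $(\rho,\eta)$-preserving if, under every law in $\mathcal P_T$,*
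$$\mathrm{Sk}_t(q)\ge\rho\,\mathrm{Sk}_t(p)-\eta\qquad\text{for all }t\le T.\tag{2}$$

Skill measures the value of a score for the answer/abstain decision. Suppose an error costs $1$, abstention costs $1-\lambda$, and the user answers when $q\ge\lambda$. The loss averaged over $\lambda\in[0,1]$ is $\frac12(q-C)^2+\frac12(1-C)$, a case of the representation of Schervish (1989). Thus (2) keeps a fraction $\rho$ of the average saving that the raw score offers over the best constant score.

The minimax error is
$$\mathcal E_T(n,\rho):=\inf_{(\rho,1/T)\text{-preserving}}\ \sup_{P\in\mathcal P_T}\ \mathbb E_D\big[\mathrm{SCE}(q)\big].$$
Here $\mathrm{SCE}(q)$ is computed with $D$ fixed. It is measurable in $D$, because the suprema in (1) can be restricted to countably many rules and tests built from rational boxes.

Each requirement is cheap on its own. Publishing $q=p$ satisfies (2) with no data. Publishing the empirical accuracy of each step makes every stopping time deterministic, and gives error $O(\sqrt{\log(2T)/n})$.

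## 3 Calibration under Optional Stopping

We first describe the scores that remain calibrated under optional stopping. We then state the cost of learning one and explain the matching upper and lower bounds.

### 3.1 A Score That Keeps Moving Must Be Ideal

Let $d_t:=\mathbb P(Y=\hat Y_t\mid\mathcal F_t)-p_t$ be the deviation from ideal confidence. Let
$$\Phi_\tau:=\{p_t=p_\tau\text{ for all }t\ge\tau\}$$
be the event that the score is frozen from time $\tau$ on.

**Theorem 1** (A sharp converse)**.** *Let $\varepsilon:=\mathrm{SCE}(p;\mathbb F)$. For all stopping times $\tau\le\sigma$,*
$$\mathbb E\,\Big|d_\tau-\mathbb E\big[d_\sigma\mathbf 1_{\{p_\sigma=p_\tau\}}\mid\mathcal F_\tau\big]\Big|\le2\varepsilon.\tag{3}$$
*Consequently,*
$$\mathbb E\big(|d_\tau|-\mathbb P(\Phi_\tau\mid\mathcal F_\tau)\big)_+\le2\varepsilon.\tag{4}$$
*The constant $2$ cannot be reduced in either inequality. In particular, if $p$ is calibrated at every stopping time, then $|d_t|\le\mathbb P(\Phi_t\mid\mathcal F_t)$ almost surely.*

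*Proof sketch.* A stopping rule cannot discard runs. It can only postpone them, so errors at $\tau$ and at $\sigma$ may cancel. Assigning independent random signs to score values destroys this cancellation unless the two scores coincide. Details: Section A.1.

**Theorem 2** (Exact characterization)**.** *The score $p$ is calibrated at every $\mathbb F$-stopping time if and only if all of the following hold:*

*(a) $\mathbb E[C_1\mid p_1]=p_1$;*

*(b) $(d_t)$ is an $\mathbb F$-martingale;*

*(c) for every $t<T$, $\ \mathbb E[C_{t+1}\mid\mathcal F_t\vee\sigma(p_{t+1})]=p_{t+1}$ almost surely on $\{p_{t+1}\ne p_t\}$.*

*Proof sketch.* Stopped calibration says that $d_tf(p_t)$ is a centered martingale for every bounded $f$. A monotone class argument allows $f$ to depend on the past. Details: Section A.2.

The exception for freezing is necessary. If the answer never changes, the constant score $\mathbb P(Y=\hat Y_1)$ is calibrated at every stopping time, however informative the history is. On a finite horizon $\Phi_T$ is the sure event, so (4) does not constrain the last step.

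### 3.2 The Exact Cost in Labeled Trajectories

Theorem 1 also applies to a published score and its own filtration. A recalibrator whose output keeps moving must therefore learn the probability of correctness given everything it has published. Its only freedom is to choose how much to publish.

**Theorem 3** (Minimax stopped calibration error)**.** *For every $\rho\in(0,1)$ and $R>0$,*
$$\lim_{T\to\infty}\mathcal E_T\big(\lceil e^{RT}\rceil,\rho\big)=\big(1-(1-\rho)e^{2R}\big)_+.$$
*Hence, for $0<\varepsilon<\rho<1$, the least $n$ with $\mathcal E_T(n,\rho)\le\varepsilon$ is*
$$n^*=\Big(\frac{1-\varepsilon}{1-\rho}\Big)^{T/2+o(T)}.$$

*Proof sketch.* By Theorem 4, the data support any skill fraction below $1-e^{-2R}$ with vanishing error. If more skill is required, publish the raw scores on a random fraction of runs. Theorem 5 shows that this mixture is optimal. Full proof: Section A.5.

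**Interpretation.** Letting $R\downarrow0$ shows that any subexponential sample leaves error at least $\rho-o(1)$. In the worst case, such a sample does no better than publishing raw scores on a fraction $\rho$ of runs and base rates on the rest.

### 3.3 Learning Ideal Confidence from a Noisy Sketch

The procedure forms a noisy sketch of the score path and estimates correctness given the sketch. A fixed noise level would let paths with unusually large fluctuations reveal too much. We therefore rescale each path online, so that it obeys a deterministic power bound.

Split $D$ into two samples $D_0,D_1$ of size $m=\lfloor n/2\rfloor$. Put $\lambda:=T^{-1/2}$ and $\delta:=T^{-1/4}$.

1. **Standardize.** Let $\hat\mu_t$ be the empirical mean of $p_t$ on $D_0$, and let $\hat v_t$ be its empirical variance plus $1/T$. Set $x_t:=(p_t-\hat\mu_t)/\sqrt{\hat v_t}$.

2. **Control the power.** Starting from $\Gamma_0:=1$, set
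$$\Gamma_t:=\Gamma_{t-1}+(e^{\lambda t}-e^{\lambda(t-1)})x_t^2,\qquad K_t:=\lfloor\delta^{-1}\log\Gamma_t\rfloor,$$
$$V_t:=e^{\delta K_t-\lambda t},\qquad u_t:=x_t/\sqrt{V_t}.$$

3. **Add noise.** Draw independent standard normals $\xi_t$ and set $W_t:=\sqrt\rho\,u_t+\sqrt{1-\rho}\,\xi_t$. The sketch is $S_t:=(K_t,W_t)$.

4. **Average.** Apply steps 1 and 2 to each trajectory $i$ of $D_1$, and publish
$$q_t:=\frac{\sum_iw_{i,t}\,C^{(i)}_t}{\sum_iw_{i,t}},\qquad w_{i,t}:=\mathbf 1_{\{K^{(i)}_{1:t}=K_{1:t}\}}\exp\Big(-\frac{\|W_{1:t}-\sqrt\rho\,u^{(i)}_{1:t}\|^2}{2(1-\rho)}\Big).$$
If all weights vanish, publish $1/2$.

The weights can be updated in $O(n)$ operations per step.

**Theorem 4** (Distribution-free ideal confidence)**.** *Fix $\rho\in(0,1)$ and $R>\frac12\log\frac1{1-\rho}$. There is $c>0$ such that the following holds for all large $T$, with $n=\lceil e^{RT}\rceil$. Under every law of $(p_t,C_t)_{t\le T}$, calibrated or not, the procedure satisfies (2) with $\eta=1/T$, and*
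$$\sum_{t=1}^T\mathbb E\,\big|q_t-\mathbb P(Y=\hat Y_t\mid D,q_1,\dots,q_t)\big|\le e^{-cT}.\tag{5}$$
*In particular, $\mathbb E_D[\mathrm{SCE}(q)]\le e^{-cT}$.*

*Proof sketch.* The scale indices $K_t$ carry $o(T)$ nats in total. On every path, the Gaussian outputs carry at most $\frac T2\log\frac1{1-\rho}+o(T)$ nats. Above this rate, the training trajectories reproduce the joint law of the sketch and $C_t$. A linear function of $W_t$ already retains the required skill. Full proof: Section A.3.

### 3.4 Why Fewer Trajectories Cannot Suffice

The lower bound uses only the gap between mean confidence and accuracy. It applies to arbitrary recalibrators, including those that adapt their noise to the data.

**Theorem 5** (Overconfidence below the threshold)**.** *Fix $\rho\in(0,1]$, $R>0$ and $\gamma\in(0,1)$. There are $\eta>0$ and $T_0$ with the following property. Let $T\ge T_0$ and $n\le\lceil e^{RT}\rceil$. For every $(\rho,\eta)$-preserving recalibrator there exist:*

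*(i) a law $P\in\mathcal P_T$ under which $p_t\ge1-\gamma$ for all $t$; and*

*(ii) for each $D$, a stopping time $\tau$ of the published scores,*

*such that*
$$\mathbb E[q_\tau]-\mathbb P(Y=\hat Y_\tau)\ge1-(1-\rho)e^{2R}-\gamma.$$

*Proof sketch.* Small fluctuations of the early scores spell a random codeword, which determines the late step at which the answer is wrong. There are too many codewords for the recalibrator to have seen the current one. Preserving skill nevertheless forces it to transmit the codeword with small distortion. The user decodes it and stops on the wrong answer. Full proof: Section A.4.

Theorem 3 therefore remains true for any calibration measure that lies between the absolute mean bias and the error in Definition 1.

## 4 Related Work and Broader Impact

**Calibration and ideal forecasts.** Ideal forecasts are defined by Gneiting & Ranjan (2013). Theorems 1 and 2 give the converse, with its necessary exception, to the last assertion of Anonymous (2027, Theorem 1). Closest in spirit are calibration under selection rules (Dawid, 1985) and multicalibration (Hébert-Johnson et al., 2018). There a test may discard cases, and calibration on all events immediately gives ideality. A stopping rule must score every case, which is why freezing matters. Condition (c) of Theorem 2 is a form of conditional auto-calibration or cross-calibration (Tsyplakov, 2014; Strähl & Ziegel, 2017). Arnold et al. (2023) study a different kind of optional stopping, in which a test of calibration is stopped across cases.

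**Recalibration with retained accuracy.** Finite-sample guarantees for a single score are given by Gupta et al. (2020) and Sun et al. (2023). Foster & Hart (2023) and Hu et al. (2026) treat online recalibration, the latter with optimal rates. These results concern one forecast per case and do not control selection among the steps of one case. Binning the whole path with $B$ bins per step produces $B^T$ cells. Theorem 3 shows that exponential growth is unavoidable for every method and identifies the optimal base.

**Learning to stop.** Wu & Rus (2027) obtain sample complexities for learning and certifying stopping policies with a fixed number of stages and summaries chosen in advance. Their distribution-free obstruction, like that of Barber (2020), hides outcomes in a large random table. We borrow this idea. Here the learner controls what the user sees and could conceal the table index, so we protect the index with a code. Foo & Chang (2026) propose martingale diagnostics for staged risk scores.

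**Information theory and randomization.** The quantity $\frac12\log\frac1{1-\rho}$ is both a Gaussian rate–distortion function and a Gaussian channel capacity (Shannon, 1959). Step 4 is kernel regression (Nadaraya, 1964), analyzed by the standard truncation proof of soft covering (Wyner, 1975; Han & Verdú, 1993; Cuff, 2013). The telescoping bound for step 2 is familiar from adaptive gradient methods (Défossez et al., 2022). Using noise to limit selection bias is a central idea of adaptive data analysis (Dwork et al., 2015; Russo & Zou, 2016). There the noise hides the sample, whereas here it hides the current trajectory.

**Limitations and broader impact.** The cost is worst-case and asymptotic, and the $o(T)$ term may dominate at short horizons. Both the recalibrator and the user see only scores, and the added noise must stay private. Showing either party the candidate answers changes the problem. The hard instance changes its answer a linear number of times in expectation, and its stopping rule knows the distribution. The lower bound therefore does not cover stable answers or restricted rules such as thresholds. Retaining skill at each step need not retain the optimal stopping value of the raw score. In practice, a claim of calibration under optional stopping should name the stopping rules or the distributional assumptions it covers.

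## REPRODUCIBILITY STATEMENT

The results are theoretical and use no data or code. Section A proves all five theorems.

## REFERENCES

Anonymous. When is calibrated confidence sufficient for optimal stopping in sequential prediction? Under review at *ICLR*, 2027.

S. Arnold, A. Henzi, and J. F. Ziegel. Sequentially valid tests for forecast calibration. *Annals of Applied Statistics*, 17(3):1909–1935, 2023.

R. F. Barber. Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 14(2), 2020.

P. Cuff. Distributed channel synthesis. *IEEE Transactions on Information Theory*, 59(11), 2013.

A. P. Dawid. Calibration-based empirical probability. *Annals of Statistics*, 13(4):1251–1274, 1985.

A. Défossez, L. Bottou, F. Bach, and N. Usunier. A simple convergence proof of Adam and Adagrad. *Transactions on Machine Learning Research*, 2022.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. In *STOC*, 2015.

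H.-M. Foo and Y.-c. I. Chang. Optimal stopping in sequential clinical prediction. arXiv:2604.22216, 2026.

D. P. Foster and S. Hart. "Calibeating": Beating forecasters at their own game. *Theoretical Economics*, 18(4), 2023.

T. Gneiting and R. Ranjan. Combining predictive distributions. *Electronic Journal of Statistics*, 7:1747–1782, 2013.

C. Gupta, A. Podkopaev, and A. Ramdas. Distribution-free binary classification: Prediction sets, confidence intervals and calibration. In *NeurIPS*, 2020.

T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 39(3), 1993.

Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In *ICML*, 2018.

L. Hu, K. Tian, and C. Yang. Optimal recalibration of an online predictor. arXiv:2607.19689, 2026.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28(5), 2000.

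E. A. Nadaraya. On estimating regression. *Theory of Probability and Its Applications*, 9(1), 1964.

D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, 3rd edition, 1999.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In *AISTATS*, 2016.

M. J. Schervish. A general method for comparing probability assessors. *Annals of Statistics*, 17(4), 1989.

C. E. Shannon. Coding theorems for a discrete source with a fidelity criterion. *IRE National Convention Record*, part 4, 1959.

C. Strähl and J. Ziegel. Cross-calibration of probabilistic forecasts. *Electronic Journal of Statistics*, 11(1):608–639, 2017.

Z. Sun, D. Song, and A. Hero. Minimum-risk recalibration of classifiers. arXiv:2305.10886, 2023.

A. Tsyplakov. Theoretical guidelines for a partially informed forecast examiner. MPRA Paper 55017, 2014.

Y. Wu and V. Rus. Certifying the optimality of a stopping policy. arXiv:2612.47818, 2027.

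A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21(2), 1975.

## A Proofs and Supplementary Material

### A.1 Proof of the sharp converse

*Proof of Theorem 1.* For Borel $f$ with $|f|\le1$, put $Z^f_t:=d_tf(p_t)$. By (1), $|\mathbb EZ^f_\nu|\le\varepsilon$ for every stopping time $\nu$.

Let $\chi\in\{-1,1\}$ be $\mathcal F_\tau$-measurable. Let $\nu_+$ equal $\tau$ on $\{\chi=1\}$ and $\sigma$ elsewhere, and let $\nu_-$ make the opposite choice. Both are stopping times, and $Z^f_{\nu_+}-Z^f_{\nu_-}=\chi(Z^f_\tau-Z^f_\sigma)$. Therefore
$$\mathbb E\big[\chi\,(Z^f_\tau-Z^f_\sigma)\big]\le2\varepsilon.\tag{6}$$

**Random signs.** Fix an integer $k$ and an $\mathcal F_\tau$-measurable sign $\zeta$. Let $f$ assign a sign to each cell $\{x:\lfloor2^kx\rfloor=i\}$. Apply (6) with $\chi=\zeta f(p_\tau)$, and average over the finitely many sign assignments. The average of $f(x)f(x')$ is $1$ when $x$ and $x'$ share a cell and $0$ otherwise. Hence
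$$\mathbb E\Big[\zeta\Big(d_\tau-d_\sigma\mathbf 1_{\{\lfloor2^kp_\sigma\rfloor=\lfloor2^kp_\tau\rfloor\}}\Big)\Big]\le2\varepsilon.$$
As $k\to\infty$, dominated convergence replaces the indicator by $\mathbf 1_{\{p_\sigma=p_\tau\}}$. Now condition on $\mathcal F_\tau$ and take $\zeta$ to be the sign of the expression inside the absolute value in (3). This proves (3).

**Freezing.** Let $h$ be a deterministic time with $h\ge\tau$. Let $\sigma$ be the first time in $(\tau,h]$ at which the score differs from $p_\tau$, or $h$ if there is none. Then $\{p_\sigma=p_\tau\}$ is the event $\Phi^h_\tau$ that the score is constant on $[\tau,h]$. Since $|d_\sigma|\le1$, inequality (3) gives
$$\mathbb E\big(|d_\tau|-\mathbb P(\Phi^h_\tau\mid\mathcal F_\tau)\big)_+\le2\varepsilon.$$
Take $h=T$, or let $h\to\infty$ if $T=\infty$. This proves (4).

**Sharpness.** Use the two-step instance of Anonymous (2027, Theorem 7). There $p_1=0.75$, the field $\mathcal F_1$ has two equiprobable atoms with $d_1=\pm0.15$, and $p_2=C_2=1$. Stopping at time one on exactly one atom gives calibration error $0.075$. The other two stopping times give $0$. Thus $2\varepsilon=0.15=\mathbb E|d_1|$, while $\Phi_1$ is empty. Both inequalities are equalities for $\tau=1$ and $\sigma=2$. □

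### A.2 Proof of the characterization

*Proof of Theorem 2.* **Necessity.** Taking $\tau=1$ gives (a). Inequality (6), with $\varepsilon=0$, $\tau=t$ and $\sigma=t+1$, shows that every $Z^f$ is a martingale. Taking $f=1$ gives (b).

The martingale property says that
$$\mathbb E[d_{t+1}\,\psi(\cdot,p_{t+1})]=\mathbb E[d_t\,\psi(\cdot,p_t)]$$
for $\psi(\omega,x)=\mathbf 1_A(\omega)\mathbf 1_B(x)$, where $A\in\mathcal F_t$ and $B$ is Borel. By the monotone class theorem, it holds for every bounded $\mathcal F_t\otimes\mathcal B([0,1])$-measurable $\psi$. Choose
$$\psi(\omega,x)=\mathbf 1_A(\omega)\mathbf 1_B(x)\mathbf 1_{\{x\ne p_t(\omega)\}}.$$
The right side vanishes. The sets $A\cap\{p_{t+1}\in B\}$ form a $\pi$-system generating $\mathcal F_t\vee\sigma(p_{t+1})$, so (c) follows.

**Sufficiency.** The variable $f(p_{t+1})-f(p_t)$ is $\mathcal F_t\vee\sigma(p_{t+1})$-measurable and vanishes when $p_{t+1}=p_t$. Using (c) and then (b),
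$$\mathbb E[Z^f_{t+1}\mid\mathcal F_t]=f(p_t)\,\mathbb E[d_{t+1}\mid\mathcal F_t]=Z^f_t.$$
Optional sampling and (a) give $\mathbb EZ^f_\tau=\mathbb EZ^f_1=0$. Now apply (1). □

### A.3 Proof of the upper bound

**Lemma 1** (Power control)**.** *The following hold for every value of $D_0$, uniformly in $t\le T$.*

*(i) On every score path, $\|u_{1:t}\|^2\le t+b_T$, where $b_T=O(T^{3/4})$.*

*(ii) $K_{1:t}$ belongs to a fixed set $\mathcal K_t$ with $\log|\mathcal K_t|=o(T)$.*

*(iii) If $\mathbb E[x_s^2\mid D_0]\le1$ for all $s$, then $\mathbb E[V_t\mid D_0]\le1$.*

*Proof.* Since $\hat v_s\ge1/T$, we have $x_s^2\le T$, and so $1\le\Gamma_t\le Te^{\lambda t}$. The definition of $K_t$ gives
$$e^{-\delta}e^{-\lambda t}\Gamma_t\le V_t\le e^{-\lambda t}\Gamma_t.$$
Using $1-z\le\log(1/z)$,
$$u_s^2\le\frac{e^\delta}{1-e^{-\lambda}}\cdot\frac{\Gamma_s-\Gamma_{s-1}}{\Gamma_s}\le\frac{e^\delta}{1-e^{-\lambda}}\log\frac{\Gamma_s}{\Gamma_{s-1}}.$$
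Summing gives
$$\|u_{1:t}\|^2\le\frac{e^\delta(\lambda t+\log T)}{1-e^{-\lambda}}=t+O(T^{3/4}),$$
which is (i).

The sequence $K_{1:t}$ is nondecreasing with values in $\{0,\dots,k\}$, where $k=\lfloor(\lambda T+\log T)/\delta\rfloor=O(T^{3/4})$. Such a sequence is determined by the multiplicities of $1,\dots,k$. There are thus at most $(T+1)^k$ of them, which gives (ii).

Under the hypothesis of (iii), telescoping gives $\mathbb E[\Gamma_t\mid D_0]\le e^{\lambda t}$. The upper bound on $V_t$ then gives the claim. □

*Proof of Theorem 4.* Put $R_0:=\frac12\log\frac1{1-\rho}$ and $\kappa:=(R-R_0)/4$. All estimates below are uniform over the law of the trajectory. Steps 1 and 2 are conditional on $D_0$.

**Step 1: the likelihood ratio is rarely large.** Let $Q_t$ be the product of the uniform law on $\mathcal K_t$ and $N(0,I_t)$. Given the score path $p$, the sketch $S_{1:t}$ has $Q_t$-density
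$$\ell_t(k,w\mid p)=|\mathcal K_t|\,\mathbf 1_{\{k=K_{1:t}(p)\}}\exp\Big(tR_0+\frac{\|w\|^2}2-\frac{\|w-\sqrt\rho\,u_{1:t}(p)\|^2}{2(1-\rho)}\Big).$$
Evaluate this at the sketch generated from $p$, and drop the subscript $1{:}t$ on vectors. Then
$$\log\ell_t=\log|\mathcal K_t|+tR_0+\tfrac12\big(\|W\|^2-\|\xi\|^2\big).$$
By Lemma 1(i),
$$\begin{aligned}\|W\|^2-\|\xi\|^2&=\rho\big(\|u\|^2-\|\xi\|^2\big)+2\sqrt{\rho(1-\rho)}\,\langle u,\xi\rangle\\&\le b_T+(t-\|\xi\|^2)_++|\langle u,\xi\rangle|.\end{aligned}$$

The vector $u$ is independent of $\xi$, and $\|u\|^2\le2T$ for large $T$. The Gaussian tail bound gives
$$\mathbb P(|\langle u,\xi\rangle|>\kappa T)\le2e^{-\kappa^2T/4}.$$
The chi-square bound $\mathbb P(t-\|\xi\|^2\ge2\sqrt{tz})\le e^{-z}$, valid for all $z>0$ (Laurent & Massart, 2000, Lemma 1), gives
$$\mathbb P(t-\|\xi\|^2>\kappa T)\le e^{-\kappa^2T/4}.$$
Set $\Lambda:=e^{(R_0+2\kappa)T}$. Together with Lemma 1(ii), these bounds show that for large $T$,
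$$\mathbb P\big(\ell_t(S_{1:t}\mid p)>\Lambda\big)\le3e^{-\kappa^2T/4}.\tag{7}$$

**Step 2: soft covering.** Define
$$g(s):=\mathbb E[\ell_t(s\mid p)],\qquad g_C(s):=\mathbb E[C_t\,\ell_t(s\mid p)].$$
Let $\hat g$ and $\hat g_C$ be the corresponding averages over $D_1$. The sketch has density $g$, and
$$r_t:=\mathbb E[C_t\mid D,S_{1:t}]=(g_C/g)(S_{1:t}).$$
The weight $w_{i,t}$ is proportional to $\ell_t(S_{1:t}\mid p^{(i)})$. Viewing $q_t$ as a function of the sketch, we therefore have $q_t\hat g=\hat g_C$, including when $\hat g=0$. It follows that
$$|q_tg-g_C|\le|\hat g-g|+|\hat g_C-g_C|.$$
Integrating,
$$\mathbb E|q_t-r_t|\le\mathbb E\|\hat g-g\|_{L^1(Q_t)}+\mathbb E\|\hat g_C-g_C\|_{L^1(Q_t)}.$$

In each term on the right, split $\ell_t$ according to whether $\ell_t\le\Lambda$. By Cauchy–Schwarz and independence of the $m$ trajectories, the bounded part contributes at most
$$\Big(\frac1m\int\mathbb E\big[\ell_t^2\,\mathbf 1_{\{\ell_t\le\Lambda\}}\big]\,dQ_t\Big)^{1/2}\le\sqrt{\Lambda/m}.$$
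The remaining part contributes at most $2\int\mathbb E[\ell_t\mathbf 1_{\{\ell_t>\Lambda\}}]\,dQ_t$, which is twice the probability in (7). Since $m\ge e^{RT}/3$,
$$\mathbb E|q_t-r_t|\le2\sqrt3\,e^{-\kappa T}+12e^{-\kappa^2T/4}.\tag{8}$$

The published history $q_{1:t}$ is a function of $(D,S_{1:t})$. Conditional Jensen therefore gives
$$\mathbb E\big|q_t-\mathbb E[C_t\mid D,q_{1:t}]\big|\le\mathbb E|q_t-r_t|.$$
Summing over $t$ proves (5). The bound on $\mathrm{SCE}(q)$ follows from (1).

**Step 3: retained skill.** Let $\mu_t$ and $v_t$ be the mean and variance of $p_t$. Let $G$ be the event that, for all $t$, the first two empirical moments of $p_t$ on $D_0$ are within $1/(4T)$ of their expectations. Hoeffding's inequality gives $\mathbb P(G^c)\le4Te^{-m/(8T^2)}$.

On $G$, the empirical variance is within $3/(4T)$ of $v_t$, so
$$v_t+(\hat\mu_t-\mu_t)^2\le\hat v_t\le v_t+2/T.$$
Condition on a value of $D_0$ in $G$. Then $\mathbb Ex_s^2\le1$ for all $s$, and Lemma 1(iii) gives $\mathbb EV_t\le1$.

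Consider the following function of $S_t$:
$$\begin{aligned}h_t&:=\mathbb EC_t+\rho(\hat\mu_t-\mu_t)+\sqrt{\rho\hat v_tV_t}\;W_t\\&=\mathbb EC_t+\rho(p_t-\mu_t)+\sqrt{\rho(1-\rho)\hat v_tV_t}\;\xi_t.\end{aligned}$$
The conditional expectation $r_t$ has no larger squared error than $h_t$, and $\xi_t$ is independent of the trajectory. Therefore
$$\begin{aligned}\mathbb E(r_t-C_t)^2&\le\operatorname{Var}(C_t-\rho p_t)+\rho(1-\rho)v_t+\frac1{2T}\\&=(1-\rho)\operatorname{Var}(C_t)+\rho\operatorname{Var}(C_t-p_t)+\frac1{2T}\\&\le\operatorname{Var}(C_t)-\rho\,\mathrm{Sk}_t(p)+\frac1{2T}.\end{aligned}$$
Removing the conditioning adds at most $\mathbb P(G^c)$. Finally,
$$\mathbb E(q_t-C_t)^2=\mathbb E(r_t-C_t)^2+\mathbb E(q_t-r_t)^2.$$
By (8), the last term plus $\mathbb P(G^c)$ is at most $1/(2T)$ for large $T$. This proves (2) with $\eta=1/T$. □

### A.4 Proof of the lower bound

**Lemma 2** (Bounded codewords)**.** *For every $\theta>0$ there is $a>0$ such that the following holds for all large $N$. If $X$ is uniform on*
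$$B_N:=\{x\in[-a,a]^N:\|x\|^2\le N\},$$
*then for all $y\in\mathbb R^N$ and $\Delta>0$,*
$$\mathbb P\big(\|X-y\|^2\le N\Delta\big)\le\Delta^{N/2}e^{\theta N}.$$

*Proof.* A standard normal conditioned on $[-a,a]$ has second moment below $1$. For large $a$, its differential entropy exceeds $\frac12\log(2\pi e)-\theta/2$. Fix such an $a$.

By the law of large numbers, for large $N$ the following has probability at least $1/2$: a vector of $N$ independent copies lies in $B_N$ and has joint density at most $(2\pi e)^{-N/2}e^{\theta N/2}$. Hence, for large $N$,
$$\operatorname{vol}(B_N)\ge\tfrac12(2\pi e)^{N/2}e^{-\theta N/2}\ge(2\pi e)^{N/2}e^{-\theta N}.$$
On the ball of radius $\sqrt{N\Delta}$ about $y$, the density of $N(y,\Delta I_N)$ is at least $(2\pi e\Delta)^{-N/2}$. That ball thus has volume at most $(2\pi e\Delta)^{N/2}$. Dividing the two volume bounds proves the claim. □

*Proof of Theorem 5.* **Parameters.** Fix an integer $L\ge4/\gamma$ and put $\bar p:=1-1/L$. Choose $\theta>0$ so small that $\Delta:=e^{-2(R+3\theta)}$ satisfies
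$$(1-\rho)/\Delta\le(1-\rho)e^{2R}+\gamma/4.$$
Take $a$ from Lemma 2, and choose $\eta>0$ with
$$\sqrt{L\eta}+a^2L^2\eta/\Delta\le\gamma/4.$$
Set $N:=T-L$, $M:=L\lceil e^{(R+\theta)T}\rceil$ and $\beta:=n/M$. Then $\beta\to0$ as $T\to\infty$, uniformly over the allowed $n$.

**The instance.** Draw a codebook $\mathbf X=(X_1,\dots,X_M)$ of independent uniform points of $B_N$. Give index $j$ the failure time $b(j):=N+1+(j\bmod L)$. Under $P_{\mathbf X}$, a trajectory is generated from a uniform index $J\in\{1,\dots,M\}$ as follows.

- For $t\le N$, set $p_t=\bar p+X_{J,t}/(aL)$. Given $J$, the $C_t$ are independent Bernoulli$(p_t)$ variables.
- For $t>N$, set $p_t=\bar p$ and $C_t=\mathbf 1_{\{t\ne b(J)\}}$.

All scores lie in $[1-2/L,1]\subseteq[1-\gamma,1]$. Since $L$ divides $M$, the time $b(J)$ is uniform on the last $L$ steps. Hence $P_{\mathbf X}\in\mathcal P_T$ for every codebook.

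Let $J_1,\dots,J_n$ be the indices of the training trajectories, and let $I$ be the set of their values. Let $J$ be the index of the fresh trajectory. Then $\mathbb P(J\in I)\le\beta$.

**Step 1: preserving skill transmits the codeword.** Fix $\mathbf X$ and $t\le N$. Given $(D,U,J)$, the score $q_t$ is determined and $C_t$ is Bernoulli$(p_t)$. Consequently,
$$\mathrm{Sk}_t(p)=\operatorname{Var}(p_t),\qquad\mathrm{Sk}_t(q)=\operatorname{Var}(p_t)-\mathbb E(q_t-p_t)^2.$$
Condition (2) therefore gives
$$\mathbb E(q_t-p_t)^2\le(1-\rho)\,\mathbb E(p_t-\bar p)^2+\eta.$$
Define $y\in\mathbb R^N$ by $y_t:=aL(q_t-\bar p)$. Sum over $t\le N$ and use $\|X_J\|^2\le N$ to obtain
$$\mathbb E\|y-X_J\|^2\le N(1-\rho+a^2L^2\eta).\tag{9}$$

**Step 2: the user decodes.** Let $\hat J$ be the least $j\notin I$ with $\|y-X_j\|^2\le N\Delta$, or $1$ if there is none. Put $\tau:=b(\hat J)$.

The codewords are almost surely distinct, so $I$ is determined by $(\mathbf X,D)$. For fixed $(\mathbf X,D)$, the time $\tau$ exceeds $N$ and is a function of $q_{1:N}$. It is therefore a stopping time of the published scores.

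From now on, expectations also average over $\mathbf X$. Given $(J_1,\dots,J_n,J,D,U,X_J)$, the vector $y$ is fixed, while each $X_j$ with $j\notin I\cup\{J\}$ is still uniform on $B_N$. Decoding can fail only in three ways:

- $J\in I$;
- $\|y-X_J\|^2>N\Delta$;
- $\|y-X_j\|^2\le N\Delta$ for some $j\notin I\cup\{J\}$.

Apply Markov's inequality and (9) to the second event, and Lemma 2 with a union bound to the third. Since $C_\tau=0$ on $\{\hat J=J\}$,
$$\mathbb EC_\tau\le\mathbb P(\hat J\ne J)\le\beta+\frac{1-\rho+a^2L^2\eta}{\Delta}+Me^{-(R+2\theta)N}.\tag{10}$$
The first and last terms tend to zero.

**Step 3: the recalibrator stays confident.** Let $X'=X_J$ if $J\notin I$. Otherwise let $X'$ be a fresh uniform point of $B_N$. Given $(J_1,\dots,J_n,J,D,U)$, the point $X'$ is uniform on $B_N$ in both cases. Since $J$ is independent of $(D,U)$, it is therefore independent of $(D,U,X')$.

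Let $q'$ be the recalibrator's output when the first $N$ raw scores are built from $X'$ and the remaining ones equal $\bar p$. Then $q'$ is independent of $J$, and $\mathbb P(q'\ne q)\le\beta$.

Fix $t>N$. The raw score has zero skill at this time, so (2), averaged over $\mathbf X$, gives
$$\mathbb E(q_t-C_t)^2\le\bar p(1-\bar p)+\eta.$$
Because $C_t$ is a function of $J$, it is independent of $q'_t$. Hence
$$\mathbb E(q'_t-\bar p)^2=\mathbb E(q'_t-C_t)^2-\bar p(1-\bar p)\le\eta+\beta,$$
and so $\mathbb E(q_t-\bar p)^2\le\eta+2\beta$. As $\tau$ is one of the last $L$ times,
$$\mathbb Eq_\tau\ge\bar p-\Big(\sum_{t>N}\mathbb E(q_t-\bar p)^2\Big)^{1/2}\ge1-\frac1L-\sqrt{L(\eta+2\beta)}.\tag{11}$$

**Conclusion.** Subtract (10) from (11). The choice of parameters gives
$$\mathbb E[q_\tau-C_\tau]\ge1-(1-\rho)e^{2R}-\tfrac34\gamma-o(1),$$
where the $o(1)$ term does not depend on the recalibrator. For large $T$, this is at least $1-(1-\rho)e^{2R}-\gamma$. Some codebook with distinct codewords attains at least this average. Its law $P_{\mathbf X}$ proves the theorem. □

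### A.5 Proof of the minimax formula

*Proof of Theorem 3.* **Lower bound.** Fix $\gamma\in(0,1)$ and take $\eta$ from Theorem 5. For large $T$, every $(\rho,1/T)$-preserving recalibrator is $(\rho,\eta)$-preserving. For each $D$, the error $\mathrm{SCE}(q)$ is at least $\mathbb E[q_\tau-C_\tau\mid D]$. Apply Theorem 5 and let $\gamma\downarrow0$. This gives
$$\liminf_{T\to\infty}\mathcal E_T(\lceil e^{RT}\rceil,\rho)\ge\big(1-(1-\rho)e^{2R}\big)_+.$$

**Upper bound.** Choose $\rho_0$ with $0<\rho_0<\min\{\rho,1-e^{-2R}\}$, and put
$$\alpha:=1-\frac{1-\rho}{1-\rho_0}.$$
Before each run, toss an independent coin. With probability $\alpha$, publish the raw scores throughout. Otherwise run the procedure of Theorem 4 with parameter $\rho_0$.

Skill is linear under this mixture, and $\alpha+(1-\alpha)\rho_0=\rho$. The mixture is therefore $(\rho,1/T)$-preserving for large $T$.

Now reveal the coin to the user, which can only increase the error, and apply (1). The raw branch contributes at most $\alpha$. By (5), the other branch contributes at most $e^{-cT}$ in expectation over $D$. Hence
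$$\limsup_{T\to\infty}\mathcal E_T(\lceil e^{RT}\rceil,\rho)\le\alpha.$$
As $\rho_0\uparrow\min\{\rho,1-e^{-2R}\}$, the value $\alpha$ decreases to $(1-(1-\rho)e^{2R})_+$. This proves the limit.

**Sample complexity.** Let $R^*:=\frac12\log\frac{1-\varepsilon}{1-\rho}$, which is positive because $\varepsilon<\rho$. The limit exceeds $\varepsilon$ for $0<R<R^*$ and is below $\varepsilon$ for $R>R^*$. Extra samples can be ignored, so $\mathcal E_T(n,\rho)$ is nonincreasing in $n$. Therefore $T^{-1}\log n^*\to R^*$. □
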